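# Partial Identification under Imperfect Compliance: When Every Cross-World Correlation Is Informative

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks whether learning the cross-world dependence of potential treatments can be guaranteed to tighten the sharp bounds for the average treatment effect (ATE), whatever that dependence turns out to be. With two arms and two treatments it cannot, because the largest feasible correlation reproduces the Balke–Pearl interval. We show that this design is the only one with that property. For every finite design, we determine the largest fraction of the unrestricted width that some feasible distribution of principal strata always retains. The fraction is 1 for two arms and two treatments, 3/4 for two arms and more treatments, 1/2 for three arms with binary treatment and outcome, and 0 otherwise. In the last case, there are data for which the ATE is not identified, yet every feasible value of the pairwise cross-world correlations point identifies it. This can happen even when the unrestricted bounds are almost as wide as those available without an instrument. For binary treatments, we also give an observable threshold on violations of monotonicity below which no tightening is guaranteed. Explicit examples attain all the constants.

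## 1. Introduction

In a randomized experiment with imperfect compliance, assignment is an instrumental variable (IV) for the treatment received. Random assignment and the exclusion restriction bound the ATE but seldom identify it (Manski, 1990; Balke and Pearl, 1997). Two objects remain unknown: the distribution of the principal strata, which we call the *compliance law*, and the distribution of outcomes within each stratum.

Tian, Liu, Liu and Wu (2026) index the compliance law of a two-arm experiment by the cross-world correlation $\rho$ between the two potential treatments. They show that the sharp ATE intervals are nested and grow with $\rho$. One compliance law is therefore *least informative*: an investigator who learned that it was true would learn nothing about the ATE. We ask whether such a law exists in other designs and, if it does not, how much of the interval must disappear once compliance behavior is known.

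We contribute three results. First, we answer the question for all finite numbers of arms, treatments and outcome values. Compare the widest ATE interval at a fixed compliance law with the unrestricted interval. The smallest possible ratio of their widths is $1$, $3/4$, $1/2$ or $0$, according to the design. The constants are the same whether one learns the whole compliance law or only the pairwise correlations.

Second, we show that all the uncertainty about the ATE can be uncertainty about compliance. In a four-arm experiment with binary treatment and outcome, the ATE can be a nonconstant affine function of one unidentified correlation. With more arms and outcome values, the interval that collapses in this way can have width arbitrarily close to one.

Third, for binary treatments and any number of arms, we give an explicit condition under which a least informative law exists. It covers data that mildly refute monotonicity.

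Three lines of work are related. The first derives sharp bounds without restricting compliance (Balke and Pearl, 1997; Richardson and Robins, 2014; Kitagawa, 2021; Song et al., 2024). The second varies a sensitivity parameter for compliance, such as the defier share or $\rho$ (Richardson and Robins, 2010; Noack, 2021; Picchetti, 2026; Tian et al., 2026). Within it, Kolesár, Montiel Olea and Roth (2026) use bounds on disagreement between judges to tighten bounds on policy effects.

The third line, closest to ours, studies identifying power. Bai et al. (2024) prove that generalized monotonicity cannot tighten ATE bounds in any finite design. A least informative law thus exists whenever the data are compatible with that condition. They also exhibit particular restrictions that tighten the bounds or give point identification. Bai, Shaikh and Vytlacil (2026) fix a restriction and compute its largest and smallest effect on the width as the data vary. We instead require tightening to hold for *all* compliance laws that the data allow, and then find the extreme data. To our knowledge, this quantity has not been studied. The constant $1$ in our classification is not new. It follows from Tian et al. (2026) for binary outcomes and is implicit in Kitagawa (2021) more generally.

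Section 2 gives the setup, Section 3 the results, and Section 4 the extremal examples. Section 5 concludes. The remaining proofs are in the Supplementary Material.

## 2. Setup

Let $Z\in\{1,\dots,K\}$ be the assigned arm and $T\in\{0,\dots,J-1\}$ the treatment received, with $K,J\ge2$. The outcome $Y$ takes values in a set $\mathcal Y$ of finite size $M$, normalized so that $\{0,1\}\subseteq\mathcal Y\subset[0,1]$. Potential treatments $T(z)$ and potential outcomes $Y(t,z)$ satisfy $T=T(Z)$ and $Y=Y(T,Z)$. We maintain two assumptions.

**Assumption 1 (Exclusion Restriction).** $Y(t,z)=Y(t)$ for all $t$ and $z$.

**Assumption 2 (Random Assignment).** $Z$ is independent of the vector of all $T(z)$ and $Y(t)$, and every arm has positive probability.

Write $\theta_t=\mathbb E[Y(t)]$. The target is $\tau=\theta_1-\theta_0$. The data are
$$p_{yt\mid z}=\Pr(Y=y,T=t\mid Z=z),\qquad \lambda_{t\mid z}=\sum_y p_{yt\mid z}.$$

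The principal stratum is $S=(T(1),\dots,T(K))$, and its distribution $\pi$ is the compliance law. A *latent law* is a joint distribution of $S$ and the potential outcomes. It *generates* $p$ if $\Pr\{Y(t)=y,T(z)=t\}=p_{yt\mid z}$ for all $y,t,z$. The data are *compatible* if some latent law generates them, which we assume throughout the main text.

The cross-world correlations are
$$\rho^t_{zz'}=\operatorname{Corr}\big(1\{T(z)=t\},\,1\{T(z')=t\}\big),$$
taken to be zero when an indicator is degenerate. Let $\rho$ collect them. For binary treatments we drop the superscript. Given $p$, knowing $\rho$ is equivalent to knowing all the probabilities $\Pr\{T(z)=T(z')=t\}$. A value of $\pi$ or $\rho$ is *feasible* if it arises from a latent law that generates $p$. Feasibility thus involves the outcome data as well as the first stage.

Let $I$ be the sharp identified set for $\tau$. Let $I(\rho)$ and $I(\pi)$ be the sharp sets when $\rho$ or $\pi$ is also known. All three are compact intervals. Define the widths
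$$W=|I|,\qquad W_{\rm cor}=\max_{\rho\text{ feasible}}|I(\rho)|,\qquad W_{\rm law}=\max_{\pi\text{ feasible}}|I(\pi)|,$$
so that $W_{\rm law}\le W_{\rm cor}\le W$. A feasible $\pi$ is *least informative* if $I(\pi)=I$. Such a law exists exactly when $W_{\rm law}=W$.

Each width is the value of a linear program. One maximizes the difference in $\tau$ between two latent laws that generate $p$, requiring a common $\rho$ for $W_{\rm cor}$ and a common $\pi$ for $W_{\rm law}$.

## 3. The Guaranteed Value of Cross-World Information

### 3.1 A Classification of Designs

Learning the compliance law shortens the interval by at least $W-W_{\rm law}$. For a given design, define
$$\kappa=\inf\{W_{\rm law}/W:\ p\text{ compatible},\ W>0\}.$$

**Theorem 1 (Classification).** The value of $\kappa$ is given in Table 1, and the infimum is attained. The same is true with $W_{\rm cor}$ in place of $W_{\rm law}$. Both infima keep their values if all cell probabilities are required to be positive.

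**Table 1: Main Results**

| Arms | Treatments and outcomes | $\kappa$ | Attained in |
|---|---|---|---|
| $K=2$ | $J=2$, any $M$ | $1$ | all data |
| $K=2$ | $J\ge3$, any $M$ | $3/4$ | Example 1 |
| $K=3$ | $J=M=2$ | $1/2$ | Example 2 |
| $K=3$ | $M\ge3$ or $J\ge3$ | $0$ | Examples 3 and 4 |
| $K\ge4$ | any $J$ and $M$ | $0$ | Theorem 4 |

Outside the first row, there are data with positive cells for which every feasible $\rho$ strictly tightens the bounds. For such data, the family of intervals $I(\pi)$ has no largest member. No single compliance law can then serve as the conservative case in a sensitivity analysis.

### 3.2 Two Arms

**Theorem 2.** Let $K=2$. If $J=2$, a least informative law exists. If $J\ge3$, either a least informative law exists or
$$W_{\rm law}\ge\max\{1,\ W-1/3\}.$$
In particular, $W_{\rm law}\ge 3W/4$.

The interval for $\theta_t$ widens with the share of units who take $t$ in both arms. With two treatments, both shares increase with $\rho$, which explains the nesting found by Tian et al. (2026). With a third treatment, the data can force the two shares to compete. Theorem 2 limits the effect of that competition and shows that it matters only when $W>1$.

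### 3.3 Three Arms with Binary Treatment and Outcome

Always-takers and never-takers are the strata $(1,1,1)$ and $(0,0,0)$.

**Theorem 3.** Let $K=3$ and $J=M=2$. Let $m$ be the largest combined share of always-takers and never-takers among feasible compliance laws. Some feasible $\pi$ attaining that share satisfies
$$|I(\pi)|\ge\max\{m,\ W-m\}\ge W/2.$$

Each of the other six strata disagrees on exactly two of the three pairs of arms. The law in Theorem 3 therefore maximizes the sum of the three cross-world covariances. It is the analogue of the largest feasible $\rho$, but it may retain only half of the interval.

The proof removes as many always-takers and never-takers as possible. The main step shows that the remaining population has a least informative law. Restoring the removed units adds at least $m$ to the width at that law and at most $2m$ to the unrestricted width.

### 3.4 Point Identification at Every Correlation

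With a binary treatment, the data from any single arm give an interval of width one (Manski, 1990), so $W\le1$. An interval of almost this width can collapse at every feasible correlation.

**Theorem 4.** Let $J=2$, $K\ge4$ and $M\ge K-2$. There are compatible data for which
$$W=\frac{K-3}{K-1},\qquad W_{\rm cor}=0,$$
and $\tau$ is a known affine function of $\sum_{z\ge4}\rho_{1z}$.

For $K=4$ the data are as follows, with columns indexed by $(T,Y)$.

| Arm | $(1,1)$ | $(1,0)$ | $(0,1)$ | $(0,0)$ |
|---|---|---|---|---|
| 1 | 1/3 | 0 | 1/3 | 1/3 |
| 2 | 0 | 1/3 | 1/3 | 1/3 |
| 3 | 0 | 0 | 2/3 | 1/3 |
| 4 | 1/3 | 1/3 | 1/3 | 0 |

Every $\rho_{14}\in[-1,1/2]$ is feasible, and
$$\tau=-\tfrac29(1+\rho_{14}).$$
Arm 3 identifies $\theta_0$. A unit untreated in arm 4 must be treated in arm 1, which reveals $Y(1)=1$, or in arm 2, which reveals $Y(1)=0$. The correlation supplies the missing proportions.

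### 3.5 A Threshold for Violations of Monotonicity

Let $J=2$, with $K$ and $M$ arbitrary. We build one candidate compliance law from the treated cells and another from the untreated cells. For a stratum $s$ that takes $t$ in at least one arm, let
$$\sigma_{yt}(s)=\Big(\min_{z:s_z=t}p_{yt\mid z}-\max_{z:s_z\ne t}p_{yt\mid z}\Big)_+,\qquad \pi^t(s)=\sum_y\sigma_{yt}(s),$$
where an empty maximum is zero. On the stratum that never takes $t$, set $\sigma_{yt}=0$ and let $\pi^t$ have mass $1-\sum_y\max_zp_{yt\mid z}$. Define
$$\Delta=\tfrac12\sum_s|\pi^1(s)-\pi^0(s)|,\qquad d_\tau=\min\{p_{yt\mid z}:y,t\in\{0,1\},\ 1\le z\le K\}.$$

**Proposition 1.** If $\Delta\le d_\tau$, a least informative law exists.

Under the monotonicity assumption of Imbens and Angrist (1994), both candidates equal the monotone compliance law, so $\Delta=0$. Since $\Delta$ is continuous in $p$, the proposition covers a neighborhood of every such distribution with $d_\tau>0$, including nearby data that refute monotonicity. In the monotone two-arm binary design, $d_\tau$ is the defier threshold in Proposition 2 of Tian et al. (2026).

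## 4. Extremal Examples

The four populations below are constructed to attain the remaining constants in Table 1. Unlisted cells have probability zero.

**Example 1 (Two arms, three treatments).** Each treatment has probability $1/3$ in each arm. The observed outcome is always $0$, except that it is $1$ under treatment 2 in arm 2.

Put $x_t=\Pr\{T(1)=T(2)=t\}$. The outcomes force $x_2=0$, so two thirds of the population take treatment 2 in some arm. By condition (S2) below, the feasible values are exactly $x_0,x_1\ge0$ with $x_0+x_1\le1/3$. For $t=0,1$, a share $1/3+x_t$ never takes $t$, and everyone else has $Y(t)=0$. Hence
$$I(\rho)=[-1/3-x_0,\ 1/3+x_1].$$
Thus $W=4/3$ and $W_{\rm cor}=1$.

**Example 2 (Three arms, binary treatment and outcome).** In each arm, three of the four $(T,Y)$ cells have probability $1/3$. The empty cell is $(1,1)$ in arm 1, $(1,0)$ in arm 2, and $(0,1)$ in arm 3.

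Nobody is treated in both arms 1 and 2. For $z=1,2$, let $x_z=\Pr\{T(z)=1,T(3)=0\}$, the defier share relative to arm 3. The compliance law must be as follows.

| Stratum | 100 | 010 | 101 | 011 | 001 | 000 |
|---|---|---|---|---|---|---|
| Mass | $x_1$ | $x_2$ | $\frac13-x_1$ | $\frac13-x_2$ | $x_1+x_2$ | $\frac13-x_1-x_2$ |

The treated cells require $Y(1)=0$ on 100 and 101, and $Y(1)=1$ on 010 and 011. They also require mass $x_2$ with $Y(1)=1$ in 001. Only 000 is free, so $\theta_1$ ranges over $[1/3+x_2,\ 2/3-x_1]$.

The untreated cells require $Y(0)=0$ whenever $T(3)=0$. They also require the masses with $Y(0)=1$ in 101, 011 and 001 to be $u$, $u$ and $1/3-u$ for some $u$. So $\theta_0=1/3+u$ ranges over $[2/3-x_1-x_2,\ 2/3-\max(x_1,x_2)]$.

By Lemma S1 below, all $x_1,x_2\ge0$ with $x_1+x_2\le1/3$ are feasible, and
$$I(\rho)=[\,x_2+\max(x_1,x_2)-1/3,\ \ x_2\,].$$
Therefore $I=[-1/3,1/3]$ and $W_{\rm cor}=1/3=W/2$. The largest feasible correlations, $x_1=x_2=0$, rule out a positive effect. The upper bound also decreases as $\rho_{23}$ increases, which reverses the two-arm pattern.

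**Example 3 (Three arms, three outcome values).** Let $J=2$ and take $y^*\in\mathcal Y\setminus\{0,1\}$. Set $(v_{11},v_{12},v_{13})=(0,y^*,1)$ and $(v_{01},v_{02},v_{03})=(1,y^*,0)$. Let $p_{yt\mid z}=1/4$ for $y\in\{0,y^*,1\}\setminus\{v_{tz}\}$.

No outcome value occurs with the same treatment in all three arms. Hence every unit takes each treatment in some arm. For $\{i,j,k\}=\{1,2,3\}$, put $r_k=\Pr\{T(i)=T(j)=t\}=(1+\rho_{ij})/4$. This does not depend on $t$, because uptake is $1/2$ in every arm.

The event $\{Y(t)=v_{tk}\}$ is the union of its intersections with $\{T(i)=t\}$ and $\{T(j)=t\}$. These have probability $1/4$ each and overlap exactly in $\{T(i)=T(j)=t\}$. So $r_k\le1/4$ and $\Pr\{Y(t)=v_{tk}\}=1/2-r_k$, which gives
$$\tau=r_1-r_3=(\rho_{23}-\rho_{12})/4 .$$

Every $r\in[0,1/4]^3$ with sum $1/2$ is feasible. Give mass $r_k$ to each of the two strata in which arm $k$ differs from the other arms. In the stratum taking $t$ in arms $i$ and $j$, set $Y(t)=v_{tk}$. In the stratum taking $t$ only in arm $k$, give $v_{ti}$ and $v_{tj}$ masses $1/4-r_i$ and $1/4-r_j$. Thus $W=1/2$ and $W_{\rm cor}=0$.

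**Example 4 (Three arms, three treatments).** The nonzero $(T,Y)$ cells are as follows.

- Arm 1: $(0,1)$, $(1,1)$, $(2,0)$, with probabilities $1/2$, $1/4$, $1/4$.
- Arm 2: $(0,0)$, $(1,0)$, $(2,0)$, with probabilities $1/2$, $1/4$, $1/4$.
- Arm 3: $(1,1)$, $(1,0)$, $(2,1)$, with probabilities $3/8$, $3/8$, $1/4$.

The events $\{T(1)=0\}$ and $\{T(2)=0\}$ are disjoint, so they partition the population and $\theta_0=1/2$. A unit with $T(3)=2$ has $Y(2)=1$ and takes treatment 2 in no other arm. It belongs to stratum 102, where $Y(1)=1$, or to stratum 012, where $Y(1)=0$. Writing $x=\pi(102)$, we obtain $\theta_1=3/8+x$ and
$$\tau=x-1/8=1/8-\Pr\{T(1)=T(3)=1\}.$$

Every $x\in[0,1/4]$ is feasible. Give mass $x$ to each of 102 and 011, mass $1/4-x$ to each of 101 and 012, and mass $1/4$ to each of 201 and 021. In the last two strata together, assign $Y(1)=1$ to mass $1/8+x$. The cells dictate all other revealed outcomes. Thus $W=1/4$ and $W_{\rm cor}=0$.

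## 5. Conclusion

The existence of a least informative compliance law for all data is special to experiments with two arms and two treatments. In every larger design, some data make every feasible cross-world correlation informative. The guaranteed reduction in width can reach one quarter, one half, or the whole interval, depending on the design. The question is most relevant to designs with many arms, such as judge designs, where tests have rejected monotonicity (Frandsen, Lefgren and Leslie, 2023).

Our constants describe extreme populations. The examples of exact collapse have empty cells, and for positive cells we have shown only that the ratio can approach zero. The linear programs of Section 2 give the guaranteed reduction for any particular population. Sampling inference for that quantity remains to be developed.

## Supplementary Material

### S1. Separating the Potential Outcomes

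A *$t$-completion* of $\pi$ is a nonnegative array $\mu(y,s)$ satisfying
$$\sum_y\mu(y,s)=\pi(s)\ \text{ for all }s,\qquad\sum_{s:s_z=t}\mu(y,s)=p_{yt\mid z}\ \text{ for all }y,z.$$
Let $I_t(\pi)$ be the interval of values $\sum_{y,s}y\,\mu(y,s)$ over all $t$-completions.

**Lemma S1.** A law $\pi$ is feasible if and only if it has a $t$-completion for every $t$. In that case $I(\pi)=\{\theta_1-\theta_0:\theta_1\in I_1(\pi),\ \theta_0\in I_0(\pi)\}$.

*Proof.* The $(Y(t),S)$ margin of a generating law is a $t$-completion. Conversely, given one completion for each $t$, make the potential outcomes conditionally independent given $S$. ∎

### S2. Proof of Theorem 2

Let $\pi$ have margins $\lambda_{\cdot\mid1}$ and $\lambda_{\cdot\mid2}$. Put
$$x_t=\pi(t,t),\quad \Lambda_t=\lambda_{t\mid1}+\lambda_{t\mid2},\quad o_t(y)=\min_zp_{yt\mid z},\quad\omega_t=\sum_yo_t(y).$$

*Step 1: bounds at a fixed law.* A $t$-completion places on the stratum $(t,t)$ a measure $\alpha$ with $0\le\alpha\le o_t$ and mass $x_t$. It places $p_{\cdot t\mid z}-\alpha$ on the strata taking $t$ only in arm $z$. It is unrestricted on the strata never taking $t$, whose mass is $n_t=1-\Lambda_t+x_t$. Every such $\alpha$ can be used.

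Hence $\pi$ is feasible exactly when $x_t\le\omega_t$ for all $t$. With $\eta_t=\sum_yy(p_{yt\mid1}+p_{yt\mid2})$, we have $I_t(\pi)=[\ell_t(x_t),u_t(x_t)]$, where
$$\ell_t(x_t)=\eta_t-\max_\alpha\sum_yy\,\alpha(y),\qquad u_t(x_t)=\eta_t+1-\Lambda_t+\max_\alpha\sum_y(1-y)\alpha(y).\tag{S1}$$
The weights $y$ and $1-y$ lie in $[0,1]$. By adding mass to $\alpha$ or removing it, we see that $u_t$ and $-\ell_t$ are nondecreasing and 1-Lipschitz on $[0,\omega_t]$. Also $|I_t(\pi)|\ge n_t$.

*Step 2: feasible diagonals.* Let $0\le x\le\omega$. The off-diagonal part of $\pi$ must have margins $\lambda_{t\mid z}-x_t$. By Hall's condition, it exists exactly when
$$\Lambda_t-2x_t\le1-\sum_{t'}x_{t'}\quad\text{for all }t.\tag{S2}$$
Only single rows need checking, because any two rows together reach every column. The left sides of (S2) are nonnegative and sum to twice the right side. So if one of these conditions holds with equality, all of them hold.

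If $x=\omega$ satisfies (S2), Step 1 shows that it gives a least informative law. Otherwise, let (S2) fail at $x=\omega$ for $t=k$, and put $\beta=1-\Lambda_k+\omega_k$. The failure says that $\sum_{t\ne k}\omega_t>\beta$. By (S2), every feasible $x$ satisfies $\sum_{t\ne k}x_t\le\beta$, so $\beta\ge0$. Conversely, $x$ is feasible whenever
$$0\le x\le\omega,\qquad x_k=\omega_k,\qquad\sum_{t\ne k}x_t=\beta,\tag{S3}$$
because the $k$th condition is then an equality.

Set $\bar x_k=\omega_k$ and $\bar x_t=\min(\omega_t,\beta)$ for $t\ne k$. Every feasible $x$ satisfies $x\le\bar x$.

Suppose that $k\in\{0,1\}$ or $\bar x_0+\bar x_1\le\beta$. Start with $x_t=\bar x_t$ for $t\in\{0,1,k\}$ and zero elsewhere, and raise coordinates toward $\omega$ until (S3) holds. The result is feasible, so it still has $(x_0,x_1)=(\bar x_0,\bar x_1)$. It gives a least informative law. This covers $J=2$.

*Step 3: the remaining case.* Now $k\ge2$ and $e=\bar x_0+\bar x_1-\beta>0$. Consider the segment
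$$\Gamma=\{(x_0,x_1):x_0+x_1=\beta,\ x_0\le\bar x_0,\ x_1\le\bar x_1\}.$$
Its points are feasible by (S3). Every feasible pair is dominated coordinatewise by one of them, so both endpoints of $I$ are attained on $\Gamma$.

Choose a point of $\Gamma$ attaining $\max I$. Moving to it from a point attaining $\min I$ raises one coordinate and lowers the other by at most $e$. By Step 1, the lower bound $\ell_1(x_1)-u_0(x_0)$ rises by at most $e$. So the width at the chosen point is at least $W-e$. That width is also at least
$$n_0+n_1=2-\Lambda_0-\Lambda_1+\beta\ge\Lambda_k+\beta\ge1.$$

Finally, $e\le\beta$ and
$$2(e+\beta)\le2\omega_0+2\omega_1\le\Lambda_0+\Lambda_1\le2-\Lambda_k\le1+\beta .$$
Thus $3e\le2e+\beta\le1$. It follows that $W\le W_{\rm law}+1/3\le4W_{\rm law}/3$. ∎

### S3. Proof of Theorem 3

In this section, latent laws may have any total mass $N\ge0$, and $\theta_t$ is the mass with $Y(t)=1$. Write
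$$(a_z,b_z,c_z,d_z)=(p_{11\mid z},\,p_{01\mid z},\,p_{10\mid z},\,p_{00\mid z}),\qquad a_z+b_z+c_z+d_z=N.$$
Let $A,B,C,D$ be the corresponding maxima over $z$. Define
$$h_{11}=\min_z(a_z+c_z),\quad h_{10}=\min_z(b_z+c_z),\quad h_{01}=\min_z(a_z+d_z),\quad h_{00}=\min_z(b_z+d_z),$$
and let $H$ be their sum. Put
$$L_1=\max\{A,\ N-h_{00}-h_{10}\},\qquad U_1=\min\{N-B,\ h_{01}+h_{11}\},$$
$$L_0=\max\{C,\ N-h_{00}-h_{01}\},\qquad U_0=\min\{N-D,\ h_{10}+h_{11}\},$$
and $w_t=U_t-L_t$.

**Lemma S2 (Richardson and Robins, 2014).** For nonnegative cells, the attainable pairs $(\theta_0,\theta_1)$ form the set $[L_0,U_0]\times[L_1,U_1]$. Hence the data are compatible exactly when $w_0,w_1\ge0$, and then $W=w_0+w_1$.

*Proof.* We use their inequality characterization, which is also the binary case of Theorem 1 of Song et al. (2024). It states that a measure $q_{ij}$ of mass $N$ for $(Y(0),Y(1))=(i,j)$ is attainable exactly when
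$$q_{ij}\le h_{ij}\ \text{ for all }i,j,\qquad A\le\theta_1\le N-B,\qquad C\le\theta_0\le N-D.$$
Fix $(\theta_0,\theta_1)$ satisfying the last two conditions. The constraints $0\le q_{ij}\le h_{ij}$ confine $q_{11}$ to four intervals, which have a common point exactly when they meet pairwise.

The four pairs of cells sharing an index give the $h$-terms in $L_t$ and $U_t$. The other two pairs give $-h_{00}\le\theta_0+\theta_1-N\le h_{11}$ and $-h_{01}\le\theta_0-\theta_1\le h_{10}$. These already follow from $a_z\le\theta_1\le N-b_z$ and $c_z\le\theta_0\le N-d_z$ for every $z$. ∎

**Lemma S3.** Let $K=3$. Suppose the data are compatible and no generating law has always-takers or never-takers. Then a least informative law exists.

*Proof.* There is nothing to prove if $w_0=w_1=0$. After exchanging the treatments if necessary, assume $w_1>0$. Since $w_1\le H-N$, we have $H>N$.

*Step 1: $\min_zc_z=\min_zd_z=0$.* Suppose $\min_zc_z>0$, and subtract a small $\varepsilon>0$ from every $c_z$ and from $N$. The new data are incompatible. Otherwise we could add never-takers of mass $\varepsilon$ with $Y(0)=1$ and generate the original data.

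The subtraction lowers each of $w_1$, $L_0$ and $N-D$ by $\varepsilon$, and it lowers $h_{10}+h_{11}$ by $2\varepsilon$. By Lemma S2, incompatibility for all small $\varepsilon$ forces $h_{10}+h_{11}=L_0$. Since $H>N$, this means
$$h_{10}+h_{11}=C.\tag{S4}$$
Symmetrically, $\min_zd_z>0$ would force $h_{00}+h_{01}=D$. The two equalities cannot both hold, because $C+D\le N<H$. So $d_k=0$ for some arm $k$.

Choose arms $i,j,l$ with $h_{11}=a_i+c_i$, $h_{10}=b_j+c_j$ and $C=c_l$. By (S4), $c_l\ge c_i+c_j$. All $c_z$ are positive, so $l\notin\{i,j\}$. If $i=j$, then (S4) gives $C=N-d_i+c_i>N-D$, which is impossible. Thus $i,j,l$ are distinct. As there are only three arms, $k$ is one of them.

- If $k=l$, then $h_{00}+h_{01}\le b_l+a_l=N-C$. Hence $H\le N$.
- If $k=i$, then $U_1\le N-b_i=h_{11}$. Also $h_{00}\le b_l+d_l\le N-C$, so $L_1\ge C-h_{10}=h_{11}$.
- If $k=j$, then $L_1\ge a_j=N-h_{10}$. Also $h_{01}\le a_l+d_l\le N-C$, so $U_1\le N-C+h_{11}=N-h_{10}$.

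Each case contradicts $w_1>0$. Hence $\min_zc_z=0$. Exchanging the two values of $Y(0)$ gives $\min_zd_z=0$.

*Step 2: $w_0=0$.* An arm with $c_z=d_z=0$ would identify $\theta_1$. We may therefore number the arms so that $c_1=d_2=0$. Then
$$U_1\le a_1+a_2,\qquad N-L_1\le b_1+b_2.\tag{S5}$$
Together with $L_1\ge A$ and $N-U_1\ge B$, this shows that $a_1,a_2,b_1,b_2\ge w_1>0$. If $w_0>0$, Step 1 with the treatments exchanged would give $a_3=b_3=0$. Arm 3 would then identify $\theta_0$, a contradiction.

It remains to find a feasible $\pi$ such that $I_1(\pi)$ contains both $L_1$ and $U_1$.

*Step 3: a one-parameter family.* Since $c_1=d_2=0$, nobody is untreated in both arms 1 and 2. There are no always-takers either. The possible strata are therefore:

- 011 and 010, which make up the units untreated in arm 1;
- 101 and 100, which make up the units untreated in arm 2;
- 110.

The masses of these three groups are known, and $\pi(011)+\pi(101)=a_3+b_3$. So $\xi=\pi(011)$ determines the compliance law $\pi_\xi$. By convexity, the feasible values of $\xi$ form an interval $X$.

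Fix $\theta\in[L_1,U_1]$, and call a unit a one or a zero according to its $Y(1)$. Given $\theta_1=\theta$, the treated cells of arms 1 and 2 are matched exactly when the group untreated in arm $z$ contains $\theta-a_z$ ones and $N-\theta-b_z$ zeros, for $z=1,2$. This leaves nonnegative amounts in 110, by (S5).

The treated cells of arm 3 require that 011 and 101 together contain $a_3$ ones and $b_3$ zeros. Hence the masses of ones and zeros in 011 can be any numbers in the respective intervals
$$\big[(a_2+a_3-\theta)_+,\ \min(a_3,\theta-a_1)\big],\qquad\big[(b_2+b_3-N+\theta)_+,\ \min(b_3,N-\theta-b_1)\big].$$
Both are nonempty, because $\theta$ is attainable. Let $X(\theta)=[f(\theta),g(\theta)]$ be their sum. For $\xi\in X$, we have shown that $\theta\in I_1(\pi_\xi)$ exactly when $\xi\in X(\theta)$. In particular, $X$ meets both $X(L_1)$ and $X(U_1)$.

*Step 4: $X(L_1)$ meets $X(U_1)$.* The function $f$ is the maximum of two constants and the two functions
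$$a_2+a_3-\theta,\qquad b_2+b_3-N+\theta.$$
The function $g$ is the minimum of two constants and the two functions
$$a_3+N-b_1-\theta,\qquad b_3-a_1+\theta.$$

Take one piece $\phi$ of $f$ and one piece $\psi$ of $g$, so that $\phi\le\psi$ on $[L_1,U_1]$. We claim that $\max\phi\le\min\psi$ on this interval. Unless both slopes are $-1$ or both are $+1$, these two extrema occur at a common endpoint, and the claim follows. In the two exceptional cases, $\min\psi-\max\phi$ equals, respectively,
$$(N-b_1-U_1)+(L_1-a_2)\qquad\text{and}\qquad(N-b_2-U_1)+(L_1-a_1).$$
Both are nonnegative. Hence $\max f\le\min g$, and $X(L_1)$ meets $X(U_1)$.

The three intervals $X$, $X(L_1)$ and $X(U_1)$ meet pairwise, so they share a point $\xi$. The law $\pi_\xi$ is least informative. ∎

*Proof of Theorem 3.* Take a generating law whose always-takers and never-takers have total mass $m$. These units contribute the same amounts $m_a,m_b,m_c,m_d$ to the four cells in every arm, and these amounts sum to $m$. Remove them, and mark quantities for the remaining data with a prime.

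By the maximality of $m$, no law generating $p'$ has always-takers or never-takers. Lemma S3 provides a compliance law for $p'$ whose interval has width $W'$. Restore the removed units and call the resulting compliance law $\pi$. The never-takers' $Y(1)$ and the always-takers' $Y(0)$ are unrestricted, so
$$|I(\pi)|\ge W'+m.\tag{S6}$$

Comparing the two terms in each endpoint gives
$$L_1\ge L_1'+m_a-m_b,\qquad U_1\le U_1'+2m_a+m_c+m_d.$$
Thus $w_1\le w_1'+m$, and symmetrically $w_0\le w_0'+m$. Therefore $W'\ge\max\{0,W-2m\}$. Substituting in (S6) proves the theorem. ∎

### S4. Proof of Theorem 4

Choose distinct values $y_4,\dots,y_K\in\mathcal Y\setminus\{1\}$ with $y_4=0$. In units of $\zeta=1/(K-1)$, let the $(T,Y)$ cells be as follows.

| Arm | $(1,1)$ | $(1,0)$ | $(0,1)$ | $(0,y_j)$, $4\le j\le K$ |
|---|---|---|---|---|
| 1 | 1 | 0 | 1 | 1 |
| 2 | 0 | 1 | 1 | 1 |
| 3 | 0 | 0 | 2 | 1 |
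| $z\ge4$ | 1 | 1 | 1 | $1\{j\ne z\}$ |

Consider any generating law. Arm 3 shows that $G=\{Y(0)=1\}$ has mass $2\zeta$ and that each $G_j=\{Y(0)=y_j\}$ has mass $\zeta$.

Comparison with arm 3 shows that arms 1 and 2 each treat a subset of $G$ of mass $\zeta$. These subsets have $Y(1)=1$ and $Y(1)=0$, respectively. So they partition $G$, and $Y(1)=T(1)$ on $G$.

Likewise, arm $z\ge4$ treats all of $G_z$, a subset of $G$ of mass $\zeta$, and nobody else. Let $x_z=\Pr\{T(1)=T(z)=1\}\in[0,\zeta]$. The $(1,1)$ cell of arm $z$ gives $\Pr\{Y(1)=1,G_z\}=\zeta-x_z$. Hence
$$\theta_1=\zeta+\sum_{z\ge4}(\zeta-x_z),\qquad\theta_0=2\zeta+\zeta\sum_{j\ge4}y_j.$$
All arms $z\ge4$ have the same uptake, so $x_z$ is the same affine function of $\rho_{1z}$ for each of them. Thus $\tau$ is affine in $\sum_{z\ge4}\rho_{1z}$, and $W_{\rm cor}=0$.

Conversely, take any $(x_4,\dots,x_K)\in[0,\zeta]^{K-3}$, and define the groups and arms 1–3 as above. Let arm $z\ge4$ treat all of $G_z$, mass $x_z$ from $\{T(1)=1\}$, and mass $\zeta-x_z$ from $\{T(2)=1\}$. Within $G_z$, give $Y(1)=1$ to mass $\zeta-x_z$ and $Y(1)=0$ to the rest. This law generates the table. Therefore $W=(K-3)\zeta$. ∎

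### S5. Proof of Theorem 1

Theorems 2 and 3 give the lower bounds on $W_{\rm law}/W$, and hence on $W_{\rm cor}/W$. Examples 1–4 and Theorem 4 with $K=4$ give matching values of $W_{\rm cor}/W$, which bounds $W_{\rm law}/W$ from above.

Example 2 is needed only for $M=2$. The other calculations hold for any $\mathcal Y$ containing the listed outcome values. To cover larger $J$, add treatments that nobody takes. To cover $K>4$, repeat the data of an existing arm. Repetition leaves $I$ unchanged, since generating laws extend by copying that arm's potential treatment and restrict by deleting the copies. It also preserves the formula for $\tau$ in terms of $\rho_{14}$. This covers every row of Table 1.

Finally, $W$, $W_{\rm cor}$ and $W_{\rm law}$ are values of bounded linear programs in which $p$ enters only the right-hand side. They are therefore continuous on the polytope of compatible data. Mix an extremal $p$ with the data generated by the uniform latent law. The mixture has positive cells, and both ratios converge to $\kappa$ as the weight on the uniform law tends to zero. ∎

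### S6. Proof of Proposition 1

The measure $\sigma_{yt}$ is the usual comonotone coupling. It is the image of Lebesgue measure on $(0,\max_zp_{yt\mid z})$ under the map sending $u$ to the stratum that takes $t$ exactly in the arms with $p_{yt\mid z}>u$. So it has mass $\max_zp_{yt\mid z}$ and gives mass $p_{yt\mid z}$ to $\{s:s_z=t\}$.

Every generating law has $\Pr\{Y(t)=y\}\ge\max_zp_{yt\mid z}$. Consequently, $n_t=1-\sum_y\max_zp_{yt\mid z}$ is nonnegative, and each $\pi^t$ is a probability measure with the observed first stage. The same inequality gives the standard envelope bounds (see Kitagawa, 2021):
$$\eta_t\le\theta_t\le\eta_t+n_t,\qquad\text{where }\eta_t=\sum_yy\max_zp_{yt\mid z}.\tag{S7}$$

Let $\mathbf 0$ and $\mathbf 1$ be the constant strata, and write $\mathbf t$ for the one that always takes $t$. Let $\nu$ be $(\pi^0-\pi^1)_+$ restricted to the nonconstant strata. Let $v$ be its mass and $\bar\nu$ its image under $s\mapsto\mathbf 1-s$. With $\delta_s$ denoting a point mass, define
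$$\pi=\pi^1+\nu+\bar\nu-v(\delta_{\mathbf 0}+\delta_{\mathbf 1}).$$
This has mass one and the observed first stage. On nonconstant strata it dominates both $\pi^0$ and $\pi^1$. Since $v+\{\pi^0(\mathbf 0)-\pi^1(\mathbf 0)\}_+\le\Delta$, we also have
$$\pi(\mathbf t)\ge\pi^t(\mathbf t)-\Delta\qquad(t=0,1).$$

For $t,e\in\{0,1\}$, the hypothesis gives $\sigma_{et}(\mathbf t)=\min_zp_{et\mid z}\ge\Delta$. It follows that $\pi$ is nonnegative and that $\pi\ge\sum_{y\ne e}\sigma_{yt}$ on every stratum.

Set $\mu(y,\cdot)=\sigma_{yt}$ for $y\ne e$, and $\mu(e,\cdot)=\pi-\sum_{y\ne e}\sigma_{yt}$. The cells with $y\ne e$ match by construction. Those with $y=e$ match because $\pi$ has the observed first stage. So $\mu$ is a $t$-completion, and its mean is $\eta_t+e\,n_t$.

Thus $\pi$ attains both endpoints in (S7) for both treatments. By Lemma S1, it is feasible and $I(\pi)=I$. ∎
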